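# Stabilizing Ranking Supermartingales Do Not Certify Stability: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the main theorem of Ansaripour, Chatterjee, Henzinger, Lechner and Žikelić (ATVA 2023), which states that a stabilizing ranking supermartingale (sRSM) certifies almost-sure asymptotic stability. We show that the theorem is false, so it has no proof at full strength. A scalar linear system with uniform noise satisfies all of its hypotheses and stabilizes with probability 0. We give a short proof of a corrected theorem whose additional hypothesis is necessary and sufficient. Under the original hypotheses, we bound the long-run fraction of time spent outside the stabilizing set, with the optimal exponential rate. Finally, we show that on compact state spaces stability requires a subset of the closure of the stabilizing set that the system cannot leave.

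## 1 Introduction

A learned controller for a safety-critical system should come with a certificate of correct behavior. One basic requirement is almost-sure (a.s.) asymptotic stability: the distance from the state to a prescribed stabilizing set should tend to zero with probability 1. Ranking supermartingales [7] prove that a set is reached. They therefore prove stability when the set is closed under system dynamics, that is, when it cannot be left [14].

Ansaripour et al. [5] proposed stabilizing ranking supermartingales (sRSMs) to dispense with closedness. Their main result, Theorem 1 of [5], is the following assertion.

> **Statement A.** If a set $\mathcal X_s$ admits an $(\epsilon,M,\delta)$-sRSM for some $\epsilon,M,\delta>0$, then it is a.s. asymptotically stable.

The aim of this work was a simpler proof of Statement A. That aim cannot be met, because **Statement A is false**. An sRSM forces the system to return to a sublevel set, and it bounds the probability that one excursion from that set leaves $\mathcal X_s$. It does not bound the number of excursions, and infinitely many of them may leave $\mathcal X_s$.

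Our contributions are as follows.

1. **Counterexample.** We refute Statement A with a linear system on a compact interval (Theorem 1). The same system refutes the stabilization time bounds and the algorithm correctness theorem of [5].
2. **Corrected theorems.** We prove the original conclusion under a weakest possible additional hypothesis, using one telescoping sum and Lévy's 0–1 law (Theorem 2). The method is known [3,4]. We also prove an occupation bound under the original hypotheses (Theorem 3), and determine exactly the parameters for which Statement A holds (Corollary 2).
3. **Compact state spaces.** For continuous dynamics on a compact space, we show that stability always amounts to convergence to a set that is closed under system dynamics (Theorem 4).

*Organization.* Section 2 fixes notation. Section 3 gives the counterexample and the corrected theorems. Section 4 treats compact state spaces, Section 5 discusses related work, and Section 6 concludes. Appendix A states the textbook facts we use, and Appendix B proves Theorem 3. No result of [5] is used.

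## 2 Preliminaries

We work in the model of [5]. The state $x_t\in\mathcal X\subseteq\mathbb R^n$ evolves by
$$x_{t+1}=f(x_t,\pi(x_t),\omega_t),$$
where $\pi:\mathcal X\to\mathcal U$ is a policy and the disturbances $\omega_t\in\mathcal N$ are independent with common distribution $d$. The policy is fixed throughout, and we write $F(x,\omega)=f(x,\pi(x),\omega)$. In our examples $\mathcal U$ is a single point, so there is only one policy.

Probability and expectation for the system started at $x$ are written $\mathbb P_x$ and $\mathbb E_x$, and $\mathcal F_t=\sigma(x_0,\dots,x_t)$. For a Borel function $W\ge0$, put
$$PW(x)=\mathbb E_{\omega\sim d}\big[W(F(x,\omega))\big].$$

*Assumptions.* The sets $\mathcal X,\mathcal U,\mathcal N$ are Borel subsets of Euclidean spaces, and $f,\pi$ are Borel maps. Steps are bounded: for some $\Delta>0$, we have $\|F(x,\omega)-x\|_1\le\Delta$ for all $x$ and $\omega$.

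*Almost-sure asymptotic stability.* Fix a nonempty Borel set $\mathcal X_s\subseteq\mathcal X$. Let $\mathsf{Stab}$ be the event that $\operatorname{dist}(x_t,\mathcal X_s)\to0$, where distance is measured in the $\ell_1$-norm.

**Definition 1.** The set $\mathcal X_s$ is *a.s. asymptotically stable* if $\mathbb P_x[\mathsf{Stab}]=1$ for every $x\in\mathcal X$.

Let $\mathsf{Out}_N$ be the number of times $0\le t<N$ with $x_t\notin\mathcal X_s$, and let $\mathsf{Out}=\lim_N\mathsf{Out}_N$. If $\mathsf{Out}<\infty$, then $\mathsf{Stab}$ occurs.

## 3 Theoretical Results

*Prior work – stabilizing ranking supermartingales.* We first recall the certificate.

**Definition 2** ([5, Definition 3]). Let $\epsilon,M,\delta>0$. A function $V:\mathcal X\to\mathbb R$ with Lipschitz constant $L_V>0$ is an *$(\epsilon,M,\delta)$-sRSM for $\mathcal X_s$* if

1. $V\ge0$ on $\mathcal X$;
2. $PV(x)\le V(x)-\epsilon$ whenever $V(x)\ge M$;
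3. $V\ge M+L_V\Delta+\delta$ on $\mathcal X\setminus\mathcal X_s$.

We write
$$c=L_V\Delta,\qquad S=\{x\in\mathcal X: V(x)\le M\}.$$
One step changes $V$ by at most $c$, and $S\subseteq\mathcal X_s$.

*The counterexample.* The following system also satisfies the extra assumptions that [5] makes for its algorithm: a compact state space, Lipschitz dynamics and bounded noise.

**Theorem 1.** *Let $\mathcal X=[-10,10]$, let $\mathcal X_s=(-8,8)$, and let*
$$x_{t+1}=0.9\,x_t+\omega_t,\qquad \omega_t\text{ uniform on }\mathcal N=[-1,1].$$
*Then $V(x)=|x|$ is a $(0.2,\,2,\,4)$-sRSM for $\mathcal X_s$. However, $\mathbb P_x[\mathsf{Stab}]=0$ and $\mathbb P_x[\mathsf{Out}=\infty]=1$ for every $x\in\mathcal X$. Hence Statement A is false.*

*Proof.* For $x\in\mathcal X$ we have $|F(x,\omega)|\le9+1=10$ and $|F(x,\omega)-x|\le0.1|x|+1\le2$. So the system is well defined, and we may take $\Delta=2$ and $L_V=1$.

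*Claim 1. $V$ is a $(0.2,2,4)$-sRSM.*

Condition 1 is clear. If $|x|\ge2$, then $0.9x+\omega$ has the same sign as $x$. Since $\omega$ has mean zero,
$$PV(x)=0.9|x|\le V(x)-0.2,$$
which is condition 2. Outside $\mathcal X_s$ we have $V\ge8=2+1\cdot2+4$, which is condition 3.

*Claim 2. From every initial state, a.s. $x_t>8.5$ for infinitely many $t$.*

If $\omega_t\ge0.9$, then $x_{t+1}-9\ge0.9\,(x_t-9)$. Also $0.9^7<1/2$. So 42 consecutive disturbances in $[0.9,1]$ take any state of $\mathcal X$ to a state that is at least
$$9-19\cdot0.9^{42}>9-\tfrac{19}{64}>8.5 .$$
Divide time into disjoint blocks of length 42. Each block has all its disturbances in $[0.9,1]$ with the same probability $20^{-42}>0$, independently of the other blocks. By the second Borel–Cantelli lemma, a.s. infinitely many blocks do. This proves Claim 2.

Thus a.s. $\operatorname{dist}(x_t,\mathcal X_s)>1/2$ infinitely often, which gives both conclusions. ∎

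Theorem 2 of [5] asserts a finite bound on $\mathbb E_x[\mathsf{Out}]$ for this system, and a bound of order $1/t$ on $\mathbb P_x[\mathsf{Out}\ge t]$. Both assertions fail.

*Where the published argument fails.* Claim 2 in the proof in [5] says that, from any state of $S$, the probability of ever leaving $\mathcal X_s$ is at most
$$p=\frac{M+c}{M+c+\delta}.$$
In Theorem 1 we have $p=1/2$, while the true probability is 1.

The argument for that claim applies a maximal inequality to $V(x_t)$, stopped on its return to $S$. This correctly bounds the probability that *one given* excursion from $S$ leaves $\mathcal X_s$. The Markov property is then invoked to give the same bound for the event that *some* excursion does so. That step is invalid, because the start of the first successful excursion is not a stopping time.

*A corrected soundness theorem.* Our positive results use the following standard estimate, a case of the comparison theorem in [15, Chapter 14].

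**Lemma 1.** *Let $W:\mathcal X\to[0,\infty)$ and $A\subseteq\mathcal X$ be Borel, and let $a>0$ and $b\ge0$. If $PW\le W-a\mathbf 1_A+b$ on $\mathcal X$, then for all $x$ and $N$,*
$$a\sum_{t<N}\mathbb P_x[x_t\in A]\le W(x)+bN .$$

*Proof.* We have $\mathbb E_x[W(x_{t+1})]+a\,\mathbb P_x[x_t\in A]\le\mathbb E_x[W(x_t)]+b$, and by induction all terms are finite. Sum over $t<N$ and use $W(x_N)\ge0$. ∎

**Theorem 2.** *Let $V$ be an sRSM for $\mathcal X_s$. Then $\mathcal X_s$ is a.s. asymptotically stable if and only if there is $q>0$ such that $\mathbb P_x[\mathsf{Stab}]\ge q$ for all $x\in S$.*

*Proof.* For necessity, take $q=1$. For sufficiency, put $h(x)=\mathbb P_x[\mathsf{Stab}]$ and let $T$ be the first time at which $x_t\in S$.

Apply Lemma 1 to the system modified to stand still on $S$, with $W=V$, $A=\mathcal X\setminus S$, $a=\epsilon$ and $b=0$. This gives $\epsilon\,\mathbb E_x[T]\le V(x)$, so $T<\infty$ a.s.

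Deleting an initial segment of a trajectory does not affect $\mathsf{Stab}$. The strong Markov property therefore gives $h(x)=\mathbb E_x[h(x_T)]\ge q$ for every $x\in\mathcal X$. By the Markov property and Lévy's 0–1 law,
$$q\le h(x_t)=\mathbb P_x[\mathsf{Stab}\mid\mathcal F_t]\longrightarrow\mathbf 1_{\mathsf{Stab}}\quad\text{a.s.}$$
Hence $\mathbf 1_{\mathsf{Stab}}=1$ a.s. ∎

The erroneous claim of [5] would have supplied $q=1-p$. The next corollary gives valid substitutes that involve only one step of the dynamics.

**Corollary 1.** *Let $V$ be an $(\epsilon,M,\delta)$-sRSM for $\mathcal X_s$. Each of the following conditions implies that $\mathcal X_s$ is a.s. asymptotically stable.*

1. *Some Borel $B:\mathcal X\to[0,\infty)$ satisfies $PB\le B$ on $\mathcal X_s$, $B\ge1$ outside $\mathcal X_s$, and $\sup_S B<1$.*
2. *$PV\le V$ on $\{V<M\}$. In this case also $\mathbb E_x[\mathsf{Out}]\le V(x)/\epsilon$.*
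3. *$\epsilon\ge c$.*

*Proof.* (1) Let $R$ be the first time at which $x_t\notin\mathcal X_s$. The sequence $\mathbb E_x[B(x_{\min(t,R)})]$ is nonincreasing, so $\mathbb P_x[R\le t]\le B(x)$ for all $t$. Since $R=\infty$ implies $\mathsf{Stab}$, Theorem 2 applies with $q=1-\sup_SB$.

(2) Apply Lemma 1 with $W=V$, $A=\mathcal X\setminus\mathcal X_s$, $a=\epsilon$ and $b=0$, and let $N\to\infty$.

(3) From a state with $V\ge M$, the decrease of $V$ is always at most $c$ and has mean at least $c$. So it equals $c$ a.s. From a state with $V<M$, the next value of $V$ is below $M+c$. Hence the indicator of $\{V>M+c\}$ satisfies (1). ∎

*Bounds on the time spent outside the stabilizing set.* With no additional hypothesis, an sRSM still guarantees that the system is outside $\mathcal X_s$ for a fraction of time that is exponentially small in $\delta$.

**Theorem 3** (Proof in Appendix B). *Let $\epsilon,M,\delta,L_V,\Delta>0$ with $\epsilon<c=L_V\Delta$, and put*
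$$\beta=\frac{c-\epsilon}{c+\epsilon},\qquad g=\frac{c}{c+\epsilon}\,\beta^{\lfloor\delta/c\rfloor}.$$

1. *For every system and sRSM with these parameters, and every initial state $x$,*
$$\mathbb E_x[\mathsf{Out}_N]\le\frac{V(x)}{\epsilon}+gN\quad\text{for all }N,\qquad \limsup_{N\to\infty}\frac{\mathsf{Out}_N}{N}\le g\quad\text{a.s.}$$
2. *There are a finite-state system and an sRSM with these parameters such that, from every initial state, $\mathsf{Out}_N/N\to\beta g>0$ a.s.*

Thus the bound $g$ is optimal up to the factor $\beta$, which does not depend on $\delta$ or $M$. On a finite state space, $\mathsf{Stab}$ is equivalent to $\mathsf{Out}<\infty$. So Theorem 3(2) and Corollary 1(3) give the following.

**Corollary 2.** *Fix $\epsilon,M,\delta,L_V,\Delta>0$. Statement A holds for all systems and sRSMs with these parameters if and only if $\epsilon\ge L_V\Delta$.*

In particular, no enlargement of the margin $\delta$ repairs Statement A. The range in which it holds is degenerate, since there $V$ decreases deterministically on $\{V\ge M\}$.

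## 4 Stability and sRSMs on Compact State Spaces

In this section $\mathcal X$ is compact and $F$ is continuous, as in the algorithmic part of [5].

### 4.1 Necessity of a set that cannot be left

Let $\operatorname{supp}(d)$ be the set of points of $\mathcal N$ all of whose neighborhoods have positive probability. Let $K$ be the set of states from which every finite sequence of disturbances in $\operatorname{supp}(d)$, including the empty sequence, leads to a state of the closure $\overline{\mathcal X_s}$.

By definition, $K\subseteq\overline{\mathcal X_s}$, and $F(x,\omega)\in K$ whenever $x\in K$ and $\omega\in\operatorname{supp}(d)$. So $K$ is closed under system dynamics. It is compact, being an intersection of continuous preimages of $\overline{\mathcal X_s}$.

**Theorem 4.** *The set $\mathcal X_s$ is a.s. asymptotically stable if and only if $K$ is nonempty and a.s. asymptotically stable.*

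*Proof.* Sufficiency follows from $K\subseteq\overline{\mathcal X_s}$. For necessity, fix an initial state $x$ and a state $y\notin K$.

For some $\eta>0$ and $m\ge0$, a sequence of $m$ disturbances in $\operatorname{supp}(d)$ leads from $y$ to distance greater than $\eta$ from $\mathcal X_s$. By continuity, this remains true after small changes to $y$ and to the disturbances. So there are an open neighborhood $U$ of $y$ in $\mathcal X$ and a number $q>0$ such that
$$\mathbb P_z[\operatorname{dist}(x_m,\mathcal X_s)>\eta]\ge q\qquad\text{for all }z\in U.$$

Let $E_N$ be the event that $\operatorname{dist}(x_t,\mathcal X_s)\le\eta$ for all $t\ge N$. If $t\ge N$ and $x_t\in U$, then $\mathbb P_x[E_N\mid\mathcal F_t]\le1-q$. By Lévy's 0–1 law, this conditional probability tends to 1 a.s. on $E_N$. So $U$ is visited only finitely often, a.s. on $E_N$. Stability gives $\mathbb P_x[\bigcup_NE_N]=1$, and hence $U$ is a.s. visited only finitely often.

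Countably many such neighborhoods cover $\mathcal X\setminus K$. Therefore a.s. every accumulation point of $(x_t)$ lies in $K$. Since $\mathcal X$ is compact, $K$ is nonempty and $\operatorname{dist}(x_t,K)\to0$ a.s. ∎

### 4.2 Consequences for the verifier

The verifier of [5] fixes $M=1$ and takes $V$ to be a ReLU network with softplus output $\psi(z)=\log(1+e^z)$. On a grid of mesh $\tau$, it checks two inequalities:

- $PV<V-C\tau$ at the center of every cell that meets $\{V\ge1\}$, where $C$ depends only on Lipschitz constants;
- an interval-arithmetic lower bound for $V$ exceeds $1+L_V\Delta$ on every cell that meets $\mathcal X\setminus\mathcal X_s$.

Theorem 3 of [5] concludes stability from these inequalities. To refute it, take the system of Theorem 1 and the network
$$V(x)=\psi\big(\mathrm{ReLU}(x)+\mathrm{ReLU}(-x)-2\big)=\psi(|x|-2).$$
The product of its layer norms gives the Lipschitz constant $L_V=2$.

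Let $|x|\ge2.5$ and $z=0.9|x|-2>0$. We have $\psi''\le1/4$, $\mathbb E[\omega]=0$, $\mathbb E[\omega^2]=1/3$, and $\psi'\ge1/2$ on $[0,\infty)$. Taylor's theorem then gives
$$PV(x)=\mathbb E[\psi(z+\omega)]\le\psi(z)+\tfrac1{24}\le V(x)-\tfrac{|x|}{20}+\tfrac1{24}\le V(x)-\tfrac1{12}.$$
Since $V(2.5)=\log(1+\sqrt e)<1$, the first inequality holds on every sufficiently fine grid.

On a cell of width less than 1 that meets $\{|x|\ge8\}$, only one ReLU is active, so interval arithmetic is exact. On such a cell $V>|x|-2>5=1+L_V\Delta$, so the second inequality holds too. Yet the system stabilizes with probability 0.

*Limitations.* We do not claim that the two controllers trained in [5] are unstable. Our results show that their sRSMs alone do not prove stability. Theorem 3 still applies to them, and stability would follow from verifying a condition of Corollary 1.

## 5 Related Work

*Drift conditions and recurrence.* Condition 2 of Definition 2 is the drift condition of Foster's criterion for positive recurrence [9,15]. Our counterexamples are an autoregressive process and a birth–death chain, whose recurrence is classical. Our observation is that they satisfy Definition 2. We are not aware of an earlier report of the error in [5].

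*Certificates for persistence.* We claim no novelty for the method of Theorem 2 or for the first two rules in Corollary 1. Abate, Giacobbe and Roy [3, Theorem 3] apply Lévy's law to shift-invariant events in the same way. The closest result is the absorbing-region decomposition of Abate, Giacobbe, Ichtchenko and Roy [4, Theorem 3.7]. It takes as a hypothesis the uniform bound on escape probabilities that [5] attempts to derive. Corollary 1(1) combines that principle with the classical barrier bound [13]. Corollary 1(2) is the persistence rule of Chakarov, Voronin and Sankaranarayanan [8], later extended to Streett conditions [2].

*Occupation bounds.* Exponential occupation and tail bounds under negative drift are due to Hajek [11] and to Bertsimas, Gamarnik and Tsitsiklis [6]. Theorem 3 is a bound of this kind, stated in the sRSM parameters and accompanied by a nearly matching example. Its proof bounds a long-run average through a drift inequality, as in [1,10], and uses Hoeffding's chord estimate for convex functions [12].

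*Invariance on compact sets.* Wu, Ong and Xue [18, Lemma 1] relate a positive probability of remaining in a compact set to almost-sure invariance. Theorem 4 is a counterpart for asymptotic convergence. Its main step is the standard argument behind Orey's theorem (see [4, Theorem 3.4]).

## 6 Conclusion

An sRSM does not certify a.s. asymptotic stability, even for a scalar linear system on a compact interval. It certifies that a sublevel set is reached from every state, and it bounds the fraction of time spent outside the stabilizing set. Stability follows exactly when the probability of stabilizing from that sublevel set is bounded away from zero, and this has to be established separately.

## A Facts from Probability and Martingale Theory

Besides the Markov and strong Markov properties [15, Chapter 3], we use four facts. The counterexample in Theorem 1 needs only the first.

- *Second Borel–Cantelli lemma* [17]. If the events $A_i$ are independent and $\sum_i\mathbb P[A_i]=\infty$, then a.s. infinitely many of them occur.
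- *Lévy's 0–1 law* [17]. If $(\mathcal F_t)$ is a filtration and $E\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P[E\mid\mathcal F_t]\to\mathbf 1_E$ a.s.
- *Strong law for martingales* [17]. If $(\xi_t)$ is a uniformly bounded martingale difference sequence, then $N^{-1}\sum_{t<N}\xi_t\to0$ a.s.
- *Ergodic theorem* [16]. A finite irreducible Markov chain has a unique stationary distribution $\mu$. From every initial state, the fraction of time spent in state $j$ tends to $\mu_j$ a.s.

## B Proof of Theorem 3

Put $\gamma=\epsilon/c\in(0,1)$ and $k=\lfloor\delta/c\rfloor$. Then $\beta=(1-\gamma)/(1+\gamma)$ and $g=\beta^k/(1+\gamma)$.

*Part 1.* Let $Y=(V-M)/c$. One step changes $Y$ by at most 1, and $Y\ge k+1$ outside $\mathcal X_s$.

Let $\varphi:\mathbb R\to[0,\infty)$ be the continuous function that vanishes on $(-\infty,0]$ and has slope
$$s_j=\beta^{\max(k-j,\,0)}-g\quad\text{on }[j,j+1],\qquad j=0,1,2,\dots$$
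We have $0<\gamma g=s_0\le s_1\le\dots\le1$. So $\varphi$ is convex, nondecreasing and 1-Lipschitz. We show that $W=\varphi\circ Y$ satisfies
$$PW\le W-\gamma\mathbf 1_{\mathcal X\setminus\mathcal X_s}+\gamma g. \tag{1}$$

Fix $x$, and put $y=Y(x)$ and $D=Y(F(x,\omega))-y\in[-1,1]$. If $y<0$, then $x\in\mathcal X_s$ and $PW(x)\le\varphi(1)=\gamma g$, so (1) holds at $x$.

If $y\ge0$, then $\mathbb E[D]\le-\gamma$ by condition 2. Convexity gives
$$\varphi(y+D)\le\tfrac{1+D}2\,\varphi(y+1)+\tfrac{1-D}2\,\varphi(y-1).$$
The right side is affine and nondecreasing in $D$. Taking expectations,
$$PW(x)-W(x)\le G(y):=\tfrac{1-\gamma}2\,\varphi(y+1)+\tfrac{1+\gamma}2\,\varphi(y-1)-\varphi(y).$$
With $s_{-1}=0$, the value of $G$ at an integer $j\ge0$ is
$$G(j)=\tfrac{1-\gamma}2\,s_j-\tfrac{1+\gamma}2\,s_{j-1}=
\begin{cases}
\frac{1-\gamma}{2}\,\gamma g,& j=0,\\
\gamma g,& 1\le j\le k,\\
\gamma g-\gamma,& j\ge k+1.
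\end{cases}$$
The function $G$ is affine between consecutive integers. Hence $G\le\gamma g$ on $[0,\infty)$ and $G=\gamma g-\gamma$ on $[k+1,\infty)$. This proves (1).

Since $W\le V/c$, Lemma 1 and (1) give $\mathbb E_x[\mathsf{Out}_N]\le V(x)/\epsilon+gN$.

For the almost-sure bound, let $\xi_t=W(x_{t+1})-PW(x_t)$. These are martingale differences with $|\xi_t|\le2$. Summing (1) along the trajectory and using $W(x_N)\ge0$ gives
$$\gamma\,\mathsf{Out}_N\le W(x_0)+\gamma gN+\sum_{t<N}\xi_t .$$
Divide by $\gamma N$ and apply the strong law for martingales.

*Part 2.* Let $\ell=k+2$, and choose $0<\eta<\min\{M,(k+1)c-\delta\}$. Then $\eta<c$. Define
$$\mathcal X=\{0,\Delta,\dots,\ell\Delta\},\qquad \mathcal X_s=\mathcal X\setminus\{\ell\Delta\},\qquad V(j\Delta)=M-\eta+jc .$$
The disturbance is a pair $(\omega',\omega'')$ of independent Bernoulli variables with means $(1-\gamma)/2$ and $\gamma$. The index $j$ moves as follows.

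- From $j=0$, it moves to 1.
- From $0<j<\ell$, it moves to $j+1$ if $\omega'=1$, and to $j-1$ otherwise.
- From $j=\ell$, it moves to $\ell-1$ if $\omega''=1$, and stays at $\ell$ otherwise.

Steps have size at most $\Delta$, and $V$ is positive and $L_V$-Lipschitz. We have $V(j\Delta)\ge M$ exactly when $j\ge1$, and at those states the expected change of $V$ is $-\gamma c=-\epsilon$. Finally, $V(\ell\Delta)>M+c+\delta$ by the choice of $\eta$. So $V$ is an $(\epsilon,M,\delta)$-sRSM.

The chain is irreducible. Let $\mu$ be its stationary distribution. Under $\mu$ the expected change of the index is zero, so $\mu_0=\gamma(1-\mu_0)$, that is, $\mu_0=\gamma/(1+\gamma)$.

By stationarity, the probability of a transition $j\to j+1$ equals that of a transition $j+1\to j$. Call this common value $J_j$. Then $J_0=\mu_0$ and $J_{\ell-1}=\gamma\mu_\ell$. For $0<j<\ell$ we have $J_j=\frac{1-\gamma}2\mu_j$ and $J_{j-1}=\frac{1+\gamma}2\mu_j$, so $J_j=\beta J_{j-1}$. Therefore
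$$\mu_\ell=\frac{\beta^{\ell-1}\mu_0}{\gamma}=\frac{\beta^{k+1}}{1+\gamma}=\beta g .$$
By the ergodic theorem, $\mathsf{Out}_N/N\to\beta g$ a.s. from every initial state. ∎
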